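\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title[Competitive equilibrium with forbidden pairs]{Guaranteeing competitive equilibrium takes exponentially many anonymous prices in multi-unit auctions with forbidden pairs}
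\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Brandenburg, Haase and Tran proved that anonymous graphical prices support a competitive equilibrium if all agents bid on the complete graph, or if they bid on cliques and there is at most one item per type. We study how far such guarantees extend in multi-unit auctions where all items must be sold and each agent buys at most one item per type. Suppose that agents may forbid pairs of items. Then any fixed class of anonymous prices that provides an equilibrium in every feasible auction with graphical valuations on $n$ types spans a space of dimension at least $\binom{n}{\lfloor n/2\rfloor}-1$. This is optimal up to a factor $O(\sqrt n)$. For $n\ge10$, two forbidden pairs per agent already force the dimension above $2^{n/4}$. Without forbidden pairs, dimension $n+1$ suffices: item prices and a multiple of one fixed table of pair discounts clear every feasible auction in which agents bid on cliques. The case of one forbidden pair per agent remains open.
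\end{abstract}

\maketitle

\section{Introduction}

A \emph{multi-unit combinatorial auction} sells indivisible goods of $n$ types, possibly several items per type, to agents who place values on whole bundles. Our running example is the Suit Auction. A tailor offers jackets, trousers and vests, each in grey and in navy, and has two items of each of these six types. Four customers want one suit each. Every customer has pieces, or pairs of pieces, that they refuse to wear, and there is exactly one way to sell the whole stock. We will see that no list of item prices, with any surcharges and discounts on pairs, makes all four customers agree to it.

A \emph{competitive equilibrium} (CE) consists of a price for every bundle, the same for all agents, and an allocation of the entire supply in which each agent receives a bundle they like best at these prices. An auctioneer would like to commit to a small class of price functions and be sure that it will contain a CE price. For linear prices, the Unimodularity Theorem \cite{DKM01,BK19} describes when this is possible, and it restricts the valuations severely.

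Brandenburg, Haase and Tran \cite{BHT23} showed that prices on pairs of items remove much of this restriction. They work with the graphical valuations and prices of \cite{COP18}, and they prove that a CE exists in two situations. In the first, the supply is arbitrary and every agent bids on everything. In the second, agents may refuse some types by giving them weight $-\infty$, and there is at most one item per type. We ask whether these two results have a common generalization, and whether agents may also refuse \emph{pairs} of types. Refusing a pair is the basic way to say that two goods are alternatives.

\begin{definition}\label{def:graphical}
A \emph{valuation} is a map $\val\colon 2^{[n]}\to\RR\cup\{-\infty\}$ with $\val(\emptyset)=0$. Bundles of finite value are \emph{acceptable}. The valuation is \emph{graphical} if
\[
\val(S)=\sum_{i\in S}w_i+\sum_{\{i,j\}\subseteq S}w_{ij}
\]
for some weights $w_i,w_{ij}\in\RR\cup\{-\infty\}$. A \emph{forbidden pair} is a pair $\{i,j\}$ with $w_i,w_j$ finite and $w_{ij}=-\infty$.

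A \emph{pricing class} $\cP$ is any set of functions $p\colon2^{[n]}\to\RR$ with $p(\emptyset)=0$. Its \emph{dimension} is the dimension of its linear span. \emph{Graphical pricing} is the class of all functions of the above form with finite weights.
\end{definition}

Linear pricing has dimension $n$, graphical pricing has dimension $\binom{n+1}{2}$, and pricing each bundle separately has dimension $2^n-1$. We call an auction \emph{feasible} if its supply can be split into acceptable bundles, one for each agent. This is necessary for a CE. A class $\cP$ \emph{clears} an auction if there is a CE with prices in $\cP$. Our first main result is a lower bound for every pricing class.

\begin{theorem}\label{thm:main}
Let $\cP$ be a pricing class on $n\ge2$ types, of dimension
\[
d<\binom{n}{\lfloor n/2\rfloor}-1 .
\]
Then there is a feasible multi-unit auction that $\cP$ does not clear. It has at most $d+1$ agents, and their valuations are graphical, with forbidden pairs.
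\end{theorem}

Both numbers in the theorem are close to optimal. Dimension $2^n-1$ always suffices, and dimension $2m$ suffices for $m$ agents (Proposition~\ref{prop:upper}). The failure does not need complicated bids either: by Theorem~\ref{thm:two}, the dimension stays exponential if each agent forbids at most \emph{two} pairs. If $-\infty$ is replaced by a large negative number, we are back in the setting where \cite{BHT23} guarantees a CE. Theorem~\ref{thm:finite} shows that the seller may then lose an arbitrarily large sum in every such equilibrium.

Our second main result shows that forbidden pairs are the cause. By Theorem~\ref{thm:cliques}, graphical pricing clears every feasible auction without forbidden pairs, whatever the supply. This is the common generalization asked for above. It holds for non-graphical valuations too, and it uses only $n+1$ of the $\binom{n+1}{2}$ dimensions.

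Earlier impossibility results concern a stronger notion, \emph{pricing equilibrium}, in which the allocation must also maximize the seller's revenue. Candogan, Ozdaglar and Parrilo \cite{COP18} show that anonymous graphical prices do not guarantee it. Roughgarden and Talgam-Cohen \cite{RTC15} rule out further pricing classes under complexity assumptions. Nisan and Segal \cite{NS06} prove that certifying an efficient allocation for general valuations takes exponentially many prices. These results do not apply to CE, which need not be efficient. Indeed, they already hold with one item per type, where graphical pricing always provides a CE. We know of no earlier superpolynomial lower bound for the mere existence of a CE. Ours is unconditional and covers all prices that are linear in a fixed encoding of the bundles, as in \cite{ALT16}. It does not cover auctions that enlarge their price space after seeing the bids, as in \cite{LL}.

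\medskip
\textbf{Paper organization.} Section~\ref{sec:setup} fixes the model and states two geometric criteria, one for the failure and one for the existence of a CE. Section~\ref{sec:results} contains the remaining main results. All proofs are in Section~\ref{sec:proofs}.

\medskip
\textbf{Notation.} We write $[n]=\{1,\dots,n\}$. A \emph{bundle} is a set $S\subseteq[n]$, with characteristic vector $\chi_S\in\{0,1\}^n$, and $K_S$ is the complete graph on $S$. For $g\in\RR^n$ let $g(S)=\sum_{i\in S}g_i$. We use the binary encoding $\beta(S)=\sum_{i\in S}2^{i-1}$, a bijection from $2^{[n]}$ to $\{0,\dots,2^n-1\}$.

\section{Pricing classes and convex geometry}\label{sec:setup}

\subsection{The economic model}\label{sec:model}

An \emph{auction} consists of valuations $\val^1,\dots,\val^m$ and a supply $a^*\in\ZZ_{\ge0}^n$. As in \cite{BHT23}, no agent buys two items of the same type, and nothing may be left unsold. Thus an \emph{allocation} is a tuple of bundles $(A^1,\dots,A^m)$ with $\sum_b\chi_{A^b}=a^*$. It is \emph{acceptable} if each $A^b$ is acceptable to agent $b$. Its \emph{welfare} is $\sum_b\val^b(A^b)$, and its \emph{revenue} at prices $p$ is $\sum_bp(A^b)$.

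\begin{definition}[Competitive equilibrium]
An allocation $(A^1,\dots,A^m)$ and a price function $p$ form a \emph{competitive equilibrium} if
\[
A^b\in\argmax_{S\subseteq[n]}\{\val^b(S)-p(S)\}\qquad\text{for all }b\in[m].
\]
\end{definition}

Comparing with the empty bundle gives $\val^b(A^b)\ge p(A^b)$. So the allocation in a CE is acceptable, and its revenue is at most its welfare.

An agent \emph{bids on} a subgraph $H$ of $K_{[n]}$ if their acceptable bundles are exactly the cliques of $H$, including the empty one. Every graphical valuation has such a graph: take the vertices of finite weight and join all pairs that are not forbidden. In a \emph{clique auction}, each agent $b$ bids on a complete graph $K_{S^b}$. The values of the nonempty subsets of $S^b$ may be arbitrary real numbers. A clique auction is feasible if and only if each type $i$ lies in at least $a_i^*$ of the sets $S^b$.

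\begin{example}[A feasible auction that graphical pricing does not clear]\label{ex:suit}
In the Suit Auction, $n=6$, $m=4$ and $a^*=(2,\dots,2)$. We write a suit as a word in $\{0,1\}^3$ that lists the colours of the jacket, the trousers and the vest, with $0$ for grey. Each suit is a triangle on the six types. The agents bid on the unions of the following triangles:
\[
\text{agent 1: }110,\ 000;\quad
\text{agent 2: }000,\ 100,\ 001;\quad
\text{agent 3: }101,\ 010;\quad
\text{agent 4: }011,\ 111.
\]
None of these four graphs contains a further triangle. All their edges have weight $0$. All their vertices have weight $1$, except that agent~1 gives weight $2$ to the grey jacket.

Twelve items must be sold, so in an acceptable allocation every agent receives one of their listed suits. Agent~2 gets grey trousers and agent~4 gets navy trousers. Hence agents 1 and 3 receive either $(000,010)$ or $(110,101)$. In the first case agent~2 would have to take $101$, which is not listed. The second case leaves only the allocation $(110,000,101,011)$. A CE price must therefore satisfy
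\begin{gather*}
p(000)\ge p(110)+1,\qquad p(100)\ge p(000),\qquad p(001)\ge p(000),\\
p(010)\ge p(101),\qquad p(111)\ge p(011).
\end{gather*}
The sum of these inequalities is
\[
p(100)+p(010)+p(001)+p(111)\ \ge\ p(000)+p(110)+p(101)+p(011)+1 .
\]
Each item and each pair of items occurs equally often on the two sides; this is the familiar relation of the no-three-way interaction model, see \cite{Kah08}. So $p$ is not graphical.
\end{example}

\subsection{Tours and fractional allocations}

The example has two features: the allocation is forced, and a positive combination of the equilibrium inequalities vanishes on the pricing class. The next construction produces both features for any class of small dimension.

\begin{definition}\label{def:tour}
A sequence of bundles $T_1,\dots,T_N$ with $N\ge2$ is a \emph{tour} if there are vectors $g\in\RR_{>0}^n$ and $z\in\RR^n$ with
\[
g(T_1)=\dots=g(T_N)\qquad\text{and}\qquad z(T_1)<\dots<z(T_N).
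\]
We set $T_{N+1}=T_1$. The \emph{rank} of a pricing class $\cP$ on the tour is the dimension of the span of the vectors
\[
\bigl(p(T_{b+1})-p(T_b)\bigr)_{b\in[N]}\in\RR^N,\qquad p\in\cP .
\]
\end{definition}

The rank is at most the dimension of $\cP$. To each step $b\in[N]$ of a tour we attach an agent with valuation
\begin{equation}\label{eq:val}
\val^b(S)=\begin{cases}
g(S)+|S\setminus T_b|&\text{if }S\subseteq T_b\text{ or }S\subseteq T_{b+1},\\
-\infty&\text{otherwise.}
\end{cases}
\end{equation}
This valuation is graphical. Indeed, the cliques of $K_{T_b}\cup K_{T_{b+1}}$ are exactly the subsets of $T_b$ and of $T_{b+1}$. Give weight $g_i$ to $i\in T_b$, weight $g_i+1$ to $i\in T_{b+1}\setminus T_b$, weight $0$ to the edges of this graph, and weight $-\infty$ to everything else. The agent has $|T_b\setminus T_{b+1}|\cdot|T_{b+1}\setminus T_b|$ forbidden pairs. For $\emptyset\neq I\subsetneq[N]$, let $\cA_I$ be the auction with the agents $b\in I$ and supply $\sum_{b\in I}\chi_{T_b}$.

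For the existence result we need a different object. Consider a feasible clique auction. Its polytope $\Lambda$ of \emph{fractional allocations} consists of all vectors $\lambda=(\lambda^b_S)$, indexed by $b\in[m]$ and $S\subseteq S^b$, such that
\[
\lambda\ge0,\qquad\sum_S\lambda^b_S=1\ \text{ for all }b,\qquad\sum_{b,S}\lambda^b_S\chi_S=a^*.
\]
We put $\lambda^b_S=0$ for $S\not\subseteq S^b$, and we identify the integer points of $\Lambda$ with the acceptable allocations. The \emph{mass} of $\lambda$ is the vector $\mu$ with $\mu_S=\sum_b\lambda^b_S$. It records which bundles are sold and forgets who buys them. A function $f\colon2^{[n]}\to\RR$ defines the linear objective $f(\lambda)=\sum_S\mu_Sf(S)$.

\begin{definition}\label{def:decisive}
A \emph{discount table} is a function $Q(S)=\sum_{\{i,j\}\subseteq S}c_{ij}$ with $c_{ij}>0$ for all $i\neq j$. It is \emph{decisive} if, in every feasible clique auction on $n$ types, all maximizers of $Q$ on $\Lambda$ have the same mass, and this mass is an integer vector.
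\end{definition}

\begin{example}[The uniform table is not decisive]
Let three agents bid on the three edges of a triangle, let $a^*=(1,1,1)$, and let all $c_{ij}=1$. If each agent takes their edge with weight $1/2$ and the empty bundle with weight $1/2$, then $Q(\lambda)=3/2$. An integer mass gives at most $1$.
\end{example}

\subsection{Two criteria for competitive equilibrium}

The following propositions translate these notions into statements about equilibria. Their proofs are in Section~\ref{sec:convex}.

\begin{proposition}[Failure of CE along a tour]\label{prop:tour}
Let $T_1,\dots,T_N$ be a tour.
\begin{enumerate}[(i)]
\item For $\emptyset\ne I\subsetneq[N]$, the auction $\cA_I$ has exactly one acceptable allocation. It gives $T_b$ to each $b\in I$.
\item Let $\cP$ have rank $r<N-1$ on the tour. Then there is a set $\emptyset\neq I\subsetneq[N]$ with $|I|\le r+1$ such that, at each $p\in\cP$, some agent $b\in I$ strictly prefers $T_{b+1}$ to $T_b$.
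\end{enumerate}
In particular, for $I$ as in (ii), the auction $\cA_I$ is feasible and $\cP$ does not clear it.
\end{proposition}

\begin{proposition}[CE from a decisive table]\label{prop:decisive}
Let $Q$ be a decisive discount table, and consider a feasible clique auction. Some acceptable allocation maximizes $Q$ on $\Lambda$. Let $(A^1,\dots,A^m)$ have the largest welfare among these allocations. Then for every sufficiently large $t$ there is an $\ell\in\RR^n$ such that $(A^1,\dots,A^m)$ and $p(S)=\ell(S)-tQ(S)$ form a CE.
\end{proposition}

\section{Main Results}\label{sec:results}

\subsection{Some pairs are forbidden}

Theorem~\ref{thm:main} comes from a tour through all bundles of size $\lfloor n/2\rfloor$. The same tour shows that raising the degree of the prices does not repair Example~\ref{ex:suit}. A price function has \emph{degree at most $k$} if it is a polynomial of degree at most $k$ in $\chi_S$. Graphical pricing is the case $k=2$.

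\begin{corollary}\label{cor:degree}
Let $n\ge2k+2$. There is a feasible auction on $n$ types, with graphical valuations and forbidden pairs, that has no CE with prices of degree at most $k$.
\end{corollary}

Agents on this tour may forbid many pairs. One could hope that small pricing classes suffice when every agent bids on a graph that is almost complete. This fails as soon as two edges are missing.

\begin{theorem}\label{thm:two}
Let $n\ge10$, and let $\cP$ be a pricing class of dimension $d\le2^{n/4}$. Then there is a feasible auction that $\cP$ does not clear, with at most $d+1$ agents, each of whom has a graphical valuation with at most two forbidden pairs.
\end{theorem}

One could also hope to avoid the problem by accepting only finite weights. Then graphical pricing provides a CE at every supply in $\{0,\dots,m\}^n$ by \cite[Section~3.1]{BHT23}. The next theorem shows that this guarantee cannot be combined with any positive fraction of the optimal welfare, or even with nonnegative revenue.

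\begin{theorem}\label{thm:finite}
Let $\cP$ and $d$ be as in Theorem~\ref{thm:main}, and let $M>0$. There is an auction with at most $d+1$ agents, whose valuations are graphical with finite (possibly negative) weights, such that
\begin{enumerate}[(i)]
\item some allocation gives every agent a bundle of positive value, and
\item every CE with prices in $\cP$ has welfare and revenue at most $-M$.
\end{enumerate}
\end{theorem}

For graphical pricing, the Suit Auction already shows this. Replace $-\infty$ by $-W$ with $W>0$. The allocation $(110,000,101,011)$ has welfare $12$, but it is still not part of a CE. Every other allocation has welfare at most $13-W$.

To see how tight our bounds are, we record three upper bounds. They rest on known ideas: bundle prices from assignment duality \cite{SS71,WW00}, the neighborliness of cyclic polytopes \cite{Gal63}, and the decompositions into disjoint cliques in \cite{BHT23}.

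\begin{proposition}\label{prop:upper}
The following hold for arbitrary valuations on $n$ types.
\begin{enumerate}[(i)]
\item The class of all price functions clears every feasible auction.
\item For each $m$, some class of dimension at most $2m$ clears every feasible auction with at most $m$ agents.
\item Graphical pricing clears every feasible auction with $a^*\in\{0,1\}^n$.
\end{enumerate}
\end{proposition}

By (iii), the supply of two items per type in the Suit Auction cannot be lowered to one. Let $d(n,m)$ be the least dimension of a class that clears all feasible auctions with $n$ types, at most $m$ agents, and graphical valuations with any number of forbidden pairs. Theorem~\ref{thm:main} and parts (i) and (ii) give
\[
\min\Bigl\{m,\ \binom{n}{\lfloor n/2\rfloor}-1\Bigr\}\ \le\ d(n,m)\ \le\ \min\{2m,\ 2^n-1\}.
\]

\subsection{No pair is forbidden}

In clique auctions the dimension does not have to grow with the number of agents at all.

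\begin{theorem}\label{thm:cliques}
For each $n$ there is a discount table $Q_n$ with the following property. Every feasible clique auction on $n$ types, with any number of agents and with valuations that need not be graphical, has a CE with prices
\[
p(S)=\ell(S)-t\,Q_n(S)
\]
for some $\ell\in\RR^n$ and $t>0$. In particular, graphical pricing clears all these auctions.
\end{theorem}

The table depends on neither the bids nor the supply, so it can be published before the auction. The extra parameter $t$ cannot be dropped for $n\ge3$, because linear prices do not clear the Cutlery Auction discussed in \cite{BHT23}.

For graphical valuations, existence of a CE with graphical prices was proved in \cite[Section~3.1]{BHT23} when all $S^b=[n]$, and in \cite[Section~3.2]{BHT23} when $a^*\in\{0,1\}^n$. The last theorem of the latter section is stated for $a^*\in\{0,r\}^n$, but its proof treats $r=1$. For $r\ge2$ a feasibility hypothesis is needed, and under this hypothesis Theorem~\ref{thm:cliques} provides a CE at $a^*$.

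The proof builds $Q_n$ one type at a time, each at a much smaller scale than the previous one. Perturbations of this kind are common for regular triangulations, for instance in the work of Backman and Liu on matroid polytopes \cite{BL23}. The step specific to our problem is Lemma~\ref{lem:simultaneous}, which handles agents with different cliques. The proof also shows that Algorithm~\ref{alg} finds an equilibrium allocation. The algorithm uses the numerical values of the bids only in its last step.

\begin{algorithm}[H]
\caption{}\label{alg}
\begin{algorithmic}[1]
\Require A feasible clique auction.
\Ensure The allocation of a CE as in Theorem~\ref{thm:cliques}.
\State Set $A^b=\emptyset$ for all $b$.
\For{$k=1,\dots,n$}
\State Let $R=\{b: k\in S^b\}$.
\State While some $b\in R$ and $b'\notin R$ satisfy $A^b\subsetneq A^{b'}\subseteq S^b$, exchange their bundles.
\State Add $k$ to the bundles of $a_k^*$ agents $b\in R$ with the largest values $\beta(A^b)$.
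\EndFor
\State \Return an assignment of these $m$ bundles to the agents that maximizes welfare.
\end{algorithmic}
\end{algorithm}

Theorems~\ref{thm:two} and~\ref{thm:cliques} leave one case undecided. We do not know whether graphical pricing, or any class of polynomial dimension, clears all feasible auctions with at most \emph{one} forbidden pair per agent.

\section{Proofs}\label{sec:proofs}

We begin with the two criteria of Section~\ref{sec:setup}. We then construct a long tour with short steps and a decisive table, and finally deduce the main results. We use linear programming duality, the total unimodularity of incidence matrices of bipartite graphs, and Carath\'eodory's theorem: a point in the convex hull of a subset of $\RR^r$ is a convex combination of at most $r+1$ of its points. All three can be found in \cite{Sch98}.

\subsection{Convex results}\label{sec:convex}

\begin{proof}[Proof of Proposition~\ref{prop:tour}]
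(i) Giving $T_b$ to each $b\in I$ is an acceptable allocation. Let $(A^b)_{b\in I}$ be any acceptable allocation, and let $\gamma$ be the common value of the $g(T_b)$. Since $g$ is positive, $g(A^b)\le\gamma$, with equality only if $A^b\in\{T_b,T_{b+1}\}$. The supply forces $\sum_{b\in I}g(A^b)=|I|\gamma$, so equality holds for every $b$.

Let $J=\{b\in I:A^b=T_{b+1}\}$, and put $\delta_b=z(T_{b+1})-z(T_b)$ for $b\in[N]$. The supply also forces $\sum_{b\in J}\delta_b=0$. Since $\sum_{b\in[N]}\delta_b=0$, the sum over $[N]\setminus J$ vanishes as well. One of the sets $J$ and $[N]\setminus J$ does not contain $N$. That set is empty, because $\delta_b>0$ for $b<N$. As $I\ne[N]$, the set $[N]\setminus J$ is not empty. Hence $J=\emptyset$.

(ii) Let $L\subseteq\RR^N$ be the $r$-dimensional span in Definition~\ref{def:tour}, and let $\varphi_1,\dots,\varphi_N$ be the restrictions of the coordinate functions to $L$. The coordinates of each vector in $L$ add up to zero, so $\sum_b\varphi_b=0$. Thus the origin of the dual space $L^*\cong\RR^r$ lies in the convex hull of the $\varphi_b$. By Carath\'eodory's theorem there are a nonempty set $I$ with $|I|\le r+1<N$ and numbers $\alpha_b>0$ such that
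\[
\sum_{b\in I}\alpha_b\bigl(p(T_{b+1})-p(T_b)\bigr)=0\qquad\text{for all }p\in\cP.
\]
So for each $p\in\cP$ some $b\in I$ has $p(T_{b+1})\le p(T_b)$. The bundles $T_b$ and $T_{b+1}$ are distinct and have the same value under the positive vector $g$, so $T_{b+1}\not\subseteq T_b$. By \eqref{eq:val},
\[
\val^b(T_{b+1})\ge\gamma+1>\gamma=\val^b(T_b).
\]
Hence agent $b$ strictly prefers $T_{b+1}$.

The last assertion follows because the allocation in a CE is acceptable.
\end{proof}

\begin{lemma}\label{lem:lp}
Consider a feasible clique auction.
\begin{enumerate}[(i)]
\item If some point of $\Lambda$ has integer mass $\mu$, then the points of $\Lambda$ with mass $\mu$ form a polytope with integer vertices.
\item Let $f^b\colon2^{S^b}\to\RR$ for $b\in[m]$. There is an $\ell\in\RR^n$ such that every maximizer $\lambda$ of $\sum_{b,S}\lambda^b_Sf^b(S)$ on $\Lambda$ satisfies
\[
\lambda^b_S>0\quad\Longrightarrow\quad S\in\argmax_{T\subseteq S^b}\{f^b(T)-\ell(T)\}.
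\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The supply constraint depends only on the mass. So the polytope is described by $\lambda\ge0$, $\sum_S\lambda^b_S=1$ and $\sum_b\lambda^b_S=\mu_S$. The matrix of these equations is the incidence matrix of a bipartite graph, and the right-hand side is integral.

(ii) The dual program minimizes $\sum_bu_b+\langle\ell,a^*\rangle$ subject to $u_b+\ell(S)\ge f^b(S)$ for all $b$ and $S\subseteq S^b$. Fix an optimal dual solution and apply complementary slackness.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decisive}]
Let $F$ be the face of $\Lambda$ on which $Q$ is maximal. Since $Q$ is decisive and $Q(\lambda)$ depends only on the mass, $F$ consists of all points of $\Lambda$ with one fixed integer mass. By Lemma~\ref{lem:lp}(i), its vertices are acceptable allocations. Therefore $(A^1,\dots,A^m)$ maximizes $V(\lambda)=\sum_b\sum_{S\subseteq S^b}\lambda^b_S\val^b(S)$ on all of $F$.

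As $\Lambda$ has finitely many vertices, this allocation maximizes $tQ+V$ on $\Lambda$ for all large $t$. Apply Lemma~\ref{lem:lp}(ii) with $f^b=\val^b+tQ$. Each $A^b$ maximizes $\val^b-(\ell-tQ)$ among the subsets of $S^b$, and all other bundles have value $-\infty$.
\end{proof}

\subsection{Auxiliary results}

We start with the tour needed for Theorem~\ref{thm:two}.

\begin{lemma}\label{lem:short}
Let $h\geq 0$ and $n\ge4h+2$. There is a tour of $N=3\cdot2^h-1$ bundles such that
\[
|T_b\setminus T_{b+1}|\cdot|T_{b+1}\setminus T_b|\le2\qquad\text{for all }b\in[N].
\]
\end{lemma}

\begin{proof}
We use $4h+2$ of the types and arrange them in levels. For $0\le j<h$, level $j$ consists of two \emph{left} types $x_j,x_j'$ and two \emph{right} types $y_j,y_j'$. Level $h$ consists of a left type $x_h$ and a right type $y_h$. On level $j$, set $g=2^j$ for all types, $z=1-2^j$ for the left types, and $z=2^{j+1}-1$ for the right types. Unused types get $g=1$ and $z=0$.

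Consider three moves on a bundle, each allowed only if the types it inserts are absent.
\begin{itemize}
\item \emph{Split:} replace a left type of level $j\ge1$ by $x_{j-1}$ and $x_{j-1}'$.
\item \emph{Convert:} replace a left type of level $0$ by a right type of level $0$.
\item \emph{Merge:} replace $y_{j-1}$ and $y_{j-1}'$ by a right type of level $j\ge1$.
\end{itemize}
Each move preserves $g$ and increases $z$ by exactly $1$.

Let $x$ be a left type and $y$ a right type of level $j$. Let $B$ be a bundle that contains neither of them and no type of a lower level. We claim that $3\cdot2^j-2$ moves turn $B\cup\{x\}$ into $B\cup\{y\}$. For $j=0$ this is one conversion. For $j\ge1$ we pass through
\[
B\cup\{x\}\to B\cup\{x_{j-1},x_{j-1}'\}\to B\cup\{y_{j-1},x_{j-1}'\}\to B\cup\{y_{j-1},y_{j-1}'\}\to B\cup\{y\}.
\]
The first arrow is a split and the last is a merge. The other two use the claim for $j-1$, with $B\cup\{x_{j-1}'\}$ and $B\cup\{y_{j-1}\}$ in place of $B$. This takes $2+2(3\cdot2^{j-1}-2)=3\cdot2^j-2$ moves.

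For $j=h$ and $B=\emptyset$, the bundles visited form a tour from $T_1=\{x_h\}$ to $T_N=\{y_h\}$. Every move exchanges one type for one or two types, or two types for one. The closing step from $T_N$ to $T_1$ exchanges one type for one.
\end{proof}

Next we construct a decisive table. The scale at which a new type is added must not depend on the auction.

\begin{lemma}\label{lem:scale}
Let $f,G\colon2^{[n]}\to\RR$. There is an $\varepsilon>0$ such that, in every feasible clique auction on $n$ types, the maximizers of $f+\varepsilon G$ on $\Lambda$ are exactly the maximizers of $G$ among the maximizers of $f$.
\end{lemma}

\begin{proof}
Let $m_U$ be the number of agents with $S^b=U$. For $S\subseteq U\subseteq[n]$ put $\nu_{U,S}=\sum_{b:S^b=U}\lambda^b_S$. This maps $\Lambda$ to the polytope
\[
\overline\Lambda=\Bigl\{\nu\ge0:\ \sum_S\nu_{U,S}=m_U\text{ for all }U,\quad\sum_{U,S}\nu_{U,S}\chi_S=a^*\Bigr\}.
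\]
The map is onto, as we may take $\lambda^b_S=\nu_{S^b,S}/m_{S^b}$. Both objectives are linear functions of $\nu$, so it suffices to prove the claim on $\overline\Lambda$.

The matrix $C$ of the equations of $\overline\Lambda$ depends only on $n$. Each edge of $\overline\Lambda$ is parallel to a line of the form $\{\nu:C\nu=0,\ \nu_j=0\text{ for }j\in Z\}$, where $Z$ is a set of coordinates. There are finitely many such lines, and they do not depend on the auction. Choose $\varepsilon>0$ such that $\varepsilon|G(e)|<|f(e)|$ whenever $e$ spans one of them and $f(e)\ne0$.

Every edge that improves $f$ now improves $f+\varepsilon G$. So each vertex that maximizes $f+\varepsilon G$ also maximizes $f$, and the same holds for convex combinations of such vertices. The claim follows.
\end{proof}

For a set of agents $R$, a family of bundles $\cU$ and $\lambda\in\Lambda$, let
\[
\rho_\lambda(\cU)=\sum_{b\in R}\sum_{S\in\cU}\lambda^b_S .
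\]
The family $\cU$ is an \emph{up-set} if it is closed under taking supersets. The next lemma says that a single allocation is best for $R$ on all up-sets at once.

\begin{lemma}\label{lem:simultaneous}
Let $Q$ be a decisive discount table. In a feasible clique auction, let $F$ be the face of $\Lambda$ on which $Q$ is maximal, and let $R\subseteq[m]$. Then $F$ contains an allocation $\lambda^\circ=(A^1,\dots,A^m)$ such that
\begin{equation}\label{eq:noswap}
\text{no $b\in R$ and $b'\notin R$ satisfy }A^b\subsetneq A^{b'}\subseteq S^b.
\end{equation}
Every such allocation satisfies $\rho_{\lambda^\circ}(\cU)\ge\rho_\lambda(\cU)$ for all $\lambda\in F$ and all up-sets $\cU$.
\end{lemma}

\begin{proof}
The face $F$ consists of all points of $\Lambda$ with a fixed integer mass $\mu$. By Lemma~\ref{lem:lp}(i) it contains an allocation. If $b$ and $b'$ violate \eqref{eq:noswap}, exchange their bundles. The result is acceptable, because $A^{b'}\subseteq S^b$ and $A^b\subseteq A^{b'}\subseteq S^{b'}$. The mass is unchanged and $\sum_{b\in R}|A^b|$ increases. After finitely many exchanges, \eqref{eq:noswap} holds.

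Now let $\lambda^\circ\in F$ be any allocation with \eqref{eq:noswap}. Take $\ell$ from Lemma~\ref{lem:lp}(ii) with $f^b=Q$ for all $b$. Put $u=Q-\ell$, and let $D^b$ be the set of maximizers of $u$ on $2^{S^b}$. For $\lambda\in F$, we have $\lambda^b_S>0$ only if $S\in D^b$. For any bundles $S$ and $T$,
\[
u(S\cup T)+u(S\cap T)-u(S)-u(T)=\sum_{i\in S\setminus T}\ \sum_{j\in T\setminus S}c_{ij}.
\]
The right-hand side is positive if $S$ and $T$ are incomparable. As $2^{S^b}$ is closed under unions and intersections, each $D^b$ is a chain.

Fix $\lambda\in F$ and an up-set $\cU$. Let $\cN$ be the family of all bundles $S$ for which there is an agent $b'\notin R$ with
\begin{equation}\label{eq:witness}
A^{b'}\in\cU,\qquad A^{b'}\subseteq S,\qquad u(A^{b'})=u(S).
\end{equation}
Then $\cN\subseteq\cU$. We compare $\lambda$ with $\lambda^\circ$ on $\cU\setminus\cN$ and on $\cN$ separately.

If $b'\notin R$ and $A^{b'}\in\cU$, then $A^{b'}\in\cN$. So in $\lambda^\circ$, every bundle from $\cU\setminus\cN$ that is sold goes to an agent in $R$. Hence
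\[
\rho_{\lambda^\circ}(\cU\setminus\cN)=\sum_{S\in\cU\setminus\cN}\mu_S\ \ge\ \rho_\lambda(\cU\setminus\cN).
\]

Next, suppose that $b\in R$ has $\lambda^b_S>0$ for some $S\in\cN$, and choose $b'$ as in \eqref{eq:witness}. Then $S\in D^b$. Since $A^{b'}\subseteq S\subseteq S^b$ and $u(A^{b'})=u(S)$, also $A^{b'}\in D^b$. The chain $D^b$ contains $A^b$ too, so \eqref{eq:noswap} gives $A^{b'}\subseteq A^b$. Both bundles lie in $D^b$, so $u(A^{b'})=u(A^b)$, and therefore $A^b\in\cN$. Thus each agent who contributes a positive amount to $\rho_\lambda(\cN)$ contributes $1$ to $\rho_{\lambda^\circ}(\cN)$. No agent contributes more than $1$, so $\rho_{\lambda^\circ}(\cN)\ge\rho_\lambda(\cN)$. Adding the two inequalities completes the proof.
\end{proof}

\begin{proposition}\label{prop:table}
For every $n\geq 1$ there is a decisive discount table $Q_n$ on $n$ types.
\end{proposition}

\begin{proof}
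For $n=1$ there are no pairs, and we take $Q_1=0$. Every point of $\Lambda$ has the mass $\mu_{\{1\}}=a_1^*$, $\mu_\emptyset=m-a_1^*$.

Let $n\ge2$ and suppose that $Q_{n-1}$ is decisive. Define
\[
f(S)=Q_{n-1}(S\setminus\{n\}),\qquad
G(S)=\begin{cases}\beta(S\setminus\{n\})&\text{if }n\in S,\\0&\text{otherwise.}\end{cases}
\]
Take $\varepsilon$ from Lemma~\ref{lem:scale} and set $Q_n=f+\varepsilon G$. This is a discount table, with new coefficients $c_{in}=\varepsilon2^{i-1}$.

Consider a feasible clique auction on $n$ types, and let $R=\{b:n\in S^b\}$. Then $|R|\ge a_n^*$. Deleting type $n$ gives a feasible clique auction on $n-1$ types, with polytope $\Lambda'$. Let $F'$ be the face of $\Lambda'$ on which $Q_{n-1}$ is maximal, and let $\mu'$ be its integer mass. Each $\lambda\in\Lambda$ projects to the point $\lambda'\in\Lambda'$ given by
\[
(\lambda')^b_S=\lambda^b_S+\lambda^b_{S\cup\{n\}}\qquad(S\subseteq[n-1]).
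\]
The projection is onto: given $\lambda'$, choose $a_n^*$ agents in $R$ and add $n$ to all their bundles. So $\lambda$ maximizes $f$ if and only if $\lambda'\in F'$. By Lemma~\ref{lem:scale}, the maximizers of $Q_n$ are the maximizers of $G$ subject to $\lambda'\in F'$.

For $\theta=0,\dots,2^{n-1}$, consider the up-set $\cU_\theta=\{S\subseteq[n-1]:\beta(S)\ge\theta\}$ of $2^{[n-1]}$. If $\lambda\in\Lambda$ has mass $\mu$, put
\[
\tau_\theta(\lambda)=\sum_{S\in\cU_\theta}\mu_{S\cup\{n\}}.
\]
Then $\tau_0(\lambda)=a_n^*$ and $G(\lambda)=\sum_{\theta\ge1}\tau_\theta(\lambda)$.

Apply Lemma~\ref{lem:simultaneous} to $F'$ and $R$, and let $\lambda^\circ=(A^1,\dots,A^m)\in F'$ satisfy \eqref{eq:noswap}. Only agents in $R$ can receive type $n$. So whenever $\lambda'\in F'$,
\begin{equation}\label{eq:tau}
\tau_\theta(\lambda)\le\min\{a_n^*,\rho_{\lambda'}(\cU_\theta)\}\le\min\{a_n^*,\rho_{\lambda^\circ}(\cU_\theta)\}.
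\end{equation}
Now extend $\lambda^\circ$ by giving type $n$ to $a_n^*$ agents $b\in R$ with the largest values $\beta(A^b)$. This allocation attains the right-hand side of \eqref{eq:tau} for all $\theta$ at once. It therefore maximizes $Q_n$, and every other maximizer must attain the right-hand side for all $\theta$ as well.

Hence each $\tau_\theta$ takes one and the same integer value on all maximizers of $Q_n$. Since $\beta$ is injective, the mass of a maximizer is given by
\[
\mu_{S\cup\{n\}}=\tau_{\beta(S)}-\tau_{\beta(S)+1},\qquad
\mu_S=\mu'_S-\mu_{S\cup\{n\}}\qquad(S\subseteq[n-1]).
\]
It is thus unique and integral.
\end{proof}

The last auxiliary result is the standard argument behind Proposition~\ref{prop:upper}.

\begin{lemma}\label{lem:simplex}
Let $B_1,\dots,B_s$ be the distinct bundles of an acceptable allocation. Let $L$ be a linear space of functions on $2^{[n]}$ that contains the constants. Suppose that $L$ contains a function $\psi\ge0$ that vanishes exactly on $B_1,\dots,B_s$, and that functions in $L$ can take arbitrary values on $B_1,\dots,B_s$. Then $\{p\in L:p(\emptyset)=0\}$ clears the auction.
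\end{lemma}

\begin{proof}
Reassign the $m$ bundles of the allocation to the agents, using only acceptable pairs, so that the welfare is maximal. This is a transportation problem, and its linear relaxation has an integer optimum. Duality gives numbers $\pi_1,\dots,\pi_s$ such that each agent $b$ holds a bundle $B_j$ that maximizes $\val^b(B_j)-\pi_j$. Choose $f\in L$ with $f(B_j)=\pi_j$ for all $j$. For large $t$, no agent prefers any other bundle at the prices $f+t\psi$. Subtracting a constant makes the empty bundle free and changes no preference.
\end{proof}

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
List all $N=\binom{n}{\lfloor n/2\rfloor}$ bundles of size $\lfloor n/2\rfloor$ in increasing order of $\beta$. This is a tour, with $g_i=1$ and $z_i=2^{i-1}$. The rank of $\cP$ on it is at most $d<N-1$. Proposition~\ref{prop:tour} gives a feasible auction $\cA_I$ with $|I|\le d+1$ that $\cP$ does not clear.
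\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:degree}]
We use the same tour. Put $s=\lfloor n/2\rfloor>k$ and $x^J=\prod_{i\in J}x_i$. On the characteristic vectors of the bundles of size $s$, each $J$ with $|J|\le k$ satisfies
\[
\binom{s-|J|}{k-|J|}\,x^J=\sum_{J'\supseteq J,\ |J'|=k}x^{J'}.
\]
So the polynomials of degree at most $k$ restrict to a space of dimension at most $\binom nk$ on these bundles. This space contains the constants, whose increments along the tour vanish. The rank of the prices of degree at most $k$ is therefore at most $\binom nk-1<N-1$, and Proposition~\ref{prop:tour} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $h=\lfloor(n-2)/4\rfloor$, so that $h\ge2$ and $4h+2\le n\le4h+5$. For the tour of Lemma~\ref{lem:short},
\[
d\le2^{n/4}\le2^{5/4}\cdot2^h<\tfrac52\cdot2^h\le3\cdot2^h-2=N-1.
\]
Each agent of this tour has at most two forbidden pairs. Now apply Proposition~\ref{prop:tour}.
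\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Take the auction $\cA_I$ from the proof of Theorem~\ref{thm:main}. Its finite vertex weights are $1$ or $2$, and its finite edge weights are $0$. Replace every weight $-\infty$ by $-W$, where $W=M+2n|I|$. The values of $T_b$ and $T_{b+1}$ for agent $b$ do not change.

The allocation $(T_b)_{b\in I}$ gives every agent the value $\lfloor n/2\rfloor>0$. By Proposition~\ref{prop:tour}(ii), it does not form a CE with any $p\in\cP$. By Proposition~\ref{prop:tour}(i), every other allocation gives some agent a bundle that contains a vertex or an edge of weight $-W$. Its welfare is therefore at most $2n|I|-W=-M$. In a CE, the revenue is at most the welfare.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
In each case we apply Lemma~\ref{lem:simplex} to an arbitrary acceptable allocation. For (i), let $L$ be the space of all functions.

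For (ii), let $L$ consist of the polynomials of degree at most $2m$ in the single variable $\beta(S)$. Take $\psi(S)=\prod_{j=1}^s(\beta(S)-\beta(B_j))^2$ and use Lagrange interpolation, noting that $s\le m$. The members of $L$ that vanish at $\emptyset$ form a space of dimension at most $2m$.

For (iii), let $L$ consist of the polynomials of degree at most two in $x=\chi_S$. The nonempty bundles $B_j$ are pairwise disjoint. So the vectors $\chi_{B_1},\dots,\chi_{B_s}$ are affinely independent, and affine functions take arbitrary values on them. Pick $i_j\in B_j$ for each nonempty $B_j$, and let $\sigma=\sum_jx_{i_j}$. Let $\kappa=0$ if some $B_j$ is empty, and $\kappa=1$ otherwise. Then
\[
\psi=\sum_{i:\,a_i^*=0}x_i\ +\sum_{j:\,B_j\ne\emptyset}\ \sum_{i\in B_j}(x_i-x_{i_j})^2\ +\ (\sigma-1)(\sigma-\kappa)
\]
is nonnegative on $\{0,1\}^n$ and vanishes exactly on $B_1,\dots,B_s$.
\end{proof}

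\begin{proof}[Proof of Theorem~\ref{thm:cliques} and of the correctness of Algorithm~\ref{alg}]
Proposition~\ref{prop:table} gives a decisive table $Q_n$, and Proposition~\ref{prop:decisive} turns it into a CE of the required form.

For the algorithm, we show by induction that the allocation after round $k$ maximizes $Q_k$ for the auction restricted to the types in $[k]$. This is clear for $k=1$. For $k\geq2$, the exchanges in round $k$ preserve the mass and end with an allocation that satisfies \eqref{eq:noswap}. The algorithm then extends it as in the proof of Proposition~\ref{prop:table}, which gives a maximizer of $Q_k$. After round $n$, the acceptable reassignments of the $m$ bundles are exactly the acceptable allocations that maximize $Q_n$. The last step picks one of largest welfare, so Proposition~\ref{prop:decisive} applies to the output.
\end{proof}

\end{document}
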